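\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{latexsym,amsfonts,amssymb,amsmath}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tq}{\widetilde q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\par\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Note on the second drift function for discounted continuous-time Markov decision processes: a quasi-analyticity criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} The existence theorem for discounted continuous-time Markov decision processes with a lower bounding function uses two drift functions. The first, $w$, bounds the cost rates from below. The second keeps the $w$-transformed process from exploding. We ask when a bound on the growth of $w$ makes the second assumption superfluous. We consider Borel models with an integer-valued level that rises by at most one per jump. The upward and downward rates are compared with those of an arbitrary birth-and-death process, and at level $n$ the total rate is $O(\Lambda_n)$ and $w$ is $O(W_n)$. The second drift function exists in every such model if and only if $\sum 1/\Lambda_n=\infty$ or a logarithmic integral, formed from $W_n$ and the birth-and-death polynomials, diverges. In that case stationary optimal policies exist under the usual compactness-continuity and feasibility conditions. Otherwise the class contains a two-action model with no optimal policy at all. If the upward rate is bounded and the other rates are only bounded on each level, the criterion is the quasi-analyticity of the Denjoy--Carleman class $C\{W_n\}$.
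\bigskip

\section{Introduction}

This note concerns discounted continuous-time Markov decision processes (CTMDPs) in which the negative parts of the cost rates are dominated by a drift function $w$. Guo, Piunovskiy and Zhang \cite{GPZ} obtained stationary optimal policies for such models, with and without constraints. They transform the process by $w$, which makes the cost rates bounded below, and then add a constant to the cost rates. The second step is harmless if the transformed process does not explode. To secure this they assume a second drift function $w'$ with $w'/w\to\infty$. We determine how fast $w$ may grow before this assumption has to be made separately.

A second drift function is a standing hypothesis for CTMDPs with unbounded rates and costs of both signs; see \cite{GHL,PZ11,PZbook}. The weak form used in \cite{GPZ} is close to that of Blok and Spieksma \cite{BS}. For one denumerable Markov chain and one given $w$, Spieksma \cite{Sp15,Sp16} related the existence of $w'$, the nonexplosion of the transformed chain and the forward equation for $w$. Zhang \cite{Zh} treated nonhomogeneous processes. General Lyapunov tests for nonexplosion are given in \cite{Chen,MP}. To apply any of these results one must either find a further test function or analyse the transformed rates, which depend on the ratios $w(y)/w(x)$. We know of no exact test that uses only the size of $w$.

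Our contributions are the following. We fix four sequences, subject only to normalizations. They bound the upward rate, the downward rate, the total rate and the function $w$ in terms of a level that rises by at most one per jump. Theorem \ref{main} gives a necessary and sufficient condition on the sequences for $w'$ to exist in all Borel models obeying these bounds. The same condition is necessary and sufficient for all semicontinuous models in the class to have optimal policies, so the threshold does not depend on the method of \cite{GPZ}. For example, in a controlled queueing network with single arrivals at a bounded rate, and with all rates bounded for each total population $n$, no second assumption is needed if $w=O((n\log n)^n)$. With $(n\log^{1+\varepsilon}n)^n$ in place of this bound, the class contains a model without an optimal policy.

The criterion has the form of Ostrowski's integral in the Denjoy--Carleman theorem \cite{Ho,Ko}. The link between quasi-analyticity and uniqueness classes for parabolic equations goes back to T\"acklind \cite{Ta}; see also Hille \cite{Hi}, and \cite{HKS} for graphs. That theory suggested the shape of the answer. Its classical counterexamples, however, are time-dependent and change sign, whereas both $w$ and $w'$ must be positive and independent of time. We build $w'$ by pasting geometric means of $w$ and the birth-and-death polynomials of Karlin and McGregor \cite{KM}. We build the counterexample from a mean square of these polynomials along the imaginary axis.

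Section \ref{sec2} describes the model and the question. Section \ref{sec3} contains the main statement, two corollaries and the proofs, and Section \ref{sec4} concludes. The facts that we need about the polynomials are proved in the appendix.

\section{Model description and problem statement}\label{sec2}

We use the framework of \cite{GPZ,PZbook}. The state space $S$ and the action space $A$ are nonempty Borel spaces. The set $\mathbb K=\{(x,a):a\in A(x)\}$ of admissible pairs is measurable and contains the graph of a measurable mapping. The transition rate $q(dy|x,a)$ is conservative and stable. We write
\[
\tq(\Gamma|x,a):=q(\Gamma\setminus\{x\}|x,a),\qquad q_x(a):=\tq(S|x,a),\qquad \overline q_x:=\sup_{a\in A(x)}q_x(a)<\infty .
\]
A policy $\pi$ chooses, predictably with respect to the history, a distribution $\pi(da|\omega,t)$ on $A(\xi_{t-})$. The controlled process $\xi_t$ then jumps into $dy$ with intensity $\int_A\tq(dy|\xi_{t-},a)\pi(da|\omega,t)$. Its jump times are $0=t_0,t_1,\dots$ and its successive states are $x_0,x_1,\dots$. From time $t_\infty:=\lim t_k$ on, it stays in a cemetery at no cost. A policy is Markov if its choice depends only on $(\xi_{t-},t)$, and stationary if it depends only on $\xi_{t-}$. A stationary policy is deterministic if it chooses Dirac measures.

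Fix a discount rate $\alpha>0$. For measurable cost rates $c_0,\dots,c_N:\mathbb K\to(-\infty,\infty]$ put
\[
U_j(x,\pi):=E_x^\pi\left[\int_0^{t_\infty}e^{-\alpha t}\int_Ac_j(\xi_t,a)\pi(da|\omega,t)\,dt\right].
\]
The unconstrained problem is
\begin{equation}\label{P1}
\mbox{minimize } U_0(x,\pi)\mbox{ over all policies, simultaneously for all }x\in S.
\end{equation}
The constrained problem, for a given $x\in S$ and given real numbers $d_1,\dots,d_N$, is
\begin{equation}\label{P2}
\mbox{minimize } U_0(x,\pi)\mbox{ subject to } U_j(x,\pi)\le d_j,\quad j=1,\dots,N.
\end{equation}

For $s\ge0$, call a measurable function $f:S\to[0,\infty)$ an \emph{$s$-drift function} if
\begin{equation}\label{drift}
\int_Sf(y)\tq(dy|x,a)\le(s+q_x(a))f(x),\qquad (x,a)\in\mathbb K .
\end{equation}
This is the usual inequality $\int_Sf(y)q(dy|x,a)\le sf(x)$. The hypotheses of \cite{GPZ} are the next three conditions.

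\begin{condition}\label{C1}
There are constants $\rho\in(0,\alpha)$ and $L<\infty$, and a $\rho$-drift function $w\ge1$, such that $c_j(x,a)\ge-Lw(x)$ on $\mathbb K$ for $j=0,\dots,N$.
\end{condition}

\begin{condition}\label{C2}
There are a constant $\rho'\in(0,\infty)$, a $\rho'$-drift function $w'>0$ and measurable sets $V_m\uparrow S$ such that $\sup_{x\in V_m}\overline q_x<\infty$ for each $m$, and $\inf_{x\notin V_m}w'(x)/w(x)\to\infty$ as $m\to\infty$.
\end{condition}

\begin{condition}\label{C3}
The multifunction $A(\cdot)$ is compact-valued and upper semicontinuous, $w$ is continuous, and each $c_j$ is lower semicontinuous. The function $\int_Sf(y)\tq(dy|x,a)$ is continuous on $\mathbb K$ whenever $f$ is continuous and $f/w$ is bounded.
\end{condition}

Under Condition \ref{C1} the functionals $U_j$ are well defined. The \emph{$w$-transformed process} jumps from $x$ into $dy$ at rate $w(y)\tq(dy|x,a)/w(x)$, and to an added absorbing state at rate $\rho-\int_Sw(y)q(dy|x,a)/w(x)$.

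\begin{proposition}[\cite{GPZ}, Lemma 3.3 and Theorem 3.1]\label{known}
Under Conditions \ref{C1} and \ref{C2}, the $w$-transformed process is nonexplosive under every Markov policy. If Condition \ref{C3} holds too, then problem (\ref{P1}) has a deterministic stationary optimal policy, and problem (\ref{P2}) has a stationary optimal policy provided that some feasible policy has a finite value.
\end{proposition}

Our problem is to decide when Condition \ref{C2} can be deleted from this proposition.

\section{Main statement and its proof}\label{sec3}

\subsection{Conditions, statements and comments}

Fix real sequences, indexed by $n=0,1,\dots$, such that
\[
\lambda_n>0,\qquad \mu_n\ge\mu_0=0,\qquad \Lambda_n\ge\max\{1,\lambda_n+\mu_n\},\qquad W_n\ge W_0=1 .
\]
No monotonicity or other regularity is required of them. They define the following class of models.

\begin{condition}\label{C4}
There are a measurable function $r:S\to\{0,1,\dots\}$, called the level, and a constant $K<\infty$ such that the following hold for each $(x,a)\in\mathbb K$, with $n=r(x)$.
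\begin{itemize}
\item[(a)] $\tq(\{r\ge n+2\}|x,a)=0$.
\item[(b)] The rates $q^+(x,a):=\tq(\{r=n+1\}|x,a)$ and $q^-(x,a):=\tq(\{r<n\}|x,a)$ satisfy
\[
q^+(x,a)\le\lambda_n,\qquad q^-(x,a)\ge\frac{\mu_n}{\lambda_n}\,q^+(x,a).
\]
\item[(c)] $q_x(a)\le K\Lambda_n$ and $w(x)\le KW_n$, where $w$ is the function in Condition \ref{C1}.
\end{itemize}
\end{condition}

Part (b) holds if $q^+\le\lambda_n$ and $q^-\ge\mu_n$, and it remains true if the controller slows the process down. Downward jumps may have any length. The choice $\mu_n\equiv0$ imposes no lower bound on their rate.

For a sequence $f$ put $({\cal L}f)_n:=\lambda_n(f_{n+1}-f_n)+\mu_n(f_{n-1}-f_n)$. The birth-and-death polynomials $\Phi_n(z)$ are defined by
\begin{equation}\label{rec}
\Phi_0(z)=1,\qquad ({\cal L}\Phi(z))_n=z\,\Phi_n(z),\quad n\ge0 .
\end{equation}
With $\ii$ the imaginary unit, let
\[
T(s):=\sup_{n\ge0}\frac{|\Phi_n(\ii s)|}{W_n}\in[1,\infty],\qquad s>0 .
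\]
By (\ref{prod}) in the appendix, $T$ is nondecreasing.

\begin{theorem}\label{main}
For any $\alpha>0$ and any sequences as above, the following are equivalent.
\begin{itemize}
\item[(a)] $\displaystyle\sum_{n=0}^\infty\frac1{\Lambda_n}=\infty$ \ or \ $\displaystyle\int_1^\infty\frac{\log T(s)}{s^2}\,ds=\infty$.
\item[(b)] Every model satisfying Conditions \ref{C1} and \ref{C4} satisfies Condition \ref{C2}.
\item[(c)] In every model satisfying Conditions \ref{C1} and \ref{C4}, the $w$-transformed process is nonexplosive under every Markov policy.
\item[(d)] In every model satisfying Conditions \ref{C1}, \ref{C3} and \ref{C4}, problem (\ref{P1}) has a deterministic stationary optimal policy.
\item[(e)] In every model satisfying Conditions \ref{C1}, \ref{C3} and \ref{C4}, problem (\ref{P2}) has a stationary optimal policy whenever some feasible policy has a finite value.
\end{itemize}
If (a) fails, there is a model satisfying Conditions \ref{C1}, \ref{C3} and \ref{C4}, with a denumerable state space, two actions and $c_0/w$ bounded, in which $\inf_\pi U_0(x,\pi)$ is not attained for some $x$, even over all history-dependent policies.
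\end{theorem}

The two tests in (a) do not interact. Once $\sum1/\Lambda_n<\infty$, the bound on the total rate has no influence on the admissible growth of $w$.

The first corollary covers queueing systems. Say that a model has \emph{bounded input} if it has a level $r$ satisfying Condition \ref{C4}(a), the rate $q^+$ is bounded on $\mathbb K$, and $\overline q_x$ is bounded on each set $\{r=n\}$.

\begin{corollary}\label{cor1}
Replace Condition \ref{C4} by the requirement that the model has bounded input and $w(x)/W_{r(x)}$ is bounded. Then each of the statements (b)--(e) holds if and only if
\begin{equation}\label{DC}
\sum_{n=1}^\infty\frac1{\inf_{k\ge n}W_k^{1/k}}=\infty,
\end{equation}
that is, if and only if the Denjoy--Carleman class $C\{W_n\}$ is quasi-analytic. If $W_n=(n\log^\beta n)^n$ for $n\ge3$, with $\beta\ge0$, this means $\beta\le1$.
\end{corollary}

The second corollary covers populations with superlinear rates in which deaths at least balance births.

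\begin{corollary}\label{cor2}
Let $1<\gamma\le2$, $\lambda_0=1$, $\lambda_n=\mu_n=n^\gamma$ for $n\ge1$, and $\Lambda_n=\lambda_n+\mu_n$. For $\beta\ge0$ let
\[
W_n=\exp\big(R_n^2\log^\beta(e+R_n)\big),\qquad R_n:=\sum_{k=1}^nk^{-\gamma/2}.
\]
Then the statements (a)--(e) hold if and only if $\beta\le1$.
\end{corollary}

At the threshold $\beta=1$, $\log W_n$ is of order $n^{2-\gamma}\log n$ if $\gamma<2$, and of order $\log^2n\,\log\log n$ if $\gamma=2$.

One case of Theorem \ref{main} is easy. If $W_n=o(\Phi_n(s))$ for some real $s>0$, then $w'(x)=\Phi_{r(x)}(s)$ satisfies Condition \ref{C2}. This corresponds to the familiar practice of taking a larger power or a larger exponential. In Corollary \ref{cor1} it reaches only weights of exponential growth. No function of the level alone can do better for the whole class, because the drift functions of a Poisson process grow at most exponentially. Beyond this range $w'$ has to depend on the model, and we make it out of $w$ itself.

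The failure of existence in Theorem \ref{main} is not caused by explosion of the original process. If $\Phi_n(1)\to\infty$, as in both corollaries, the drift function $\Phi_{r(x)}(1)$ shows that all models in the class are nonexplosive under all policies \cite{PZ11}. It is the transformed process that explodes. The last step of our counterexample turns this into a stopping problem in which waiting always pays. That mechanism is known from American call options on assets with bubbles \cite{BKX,CH}. The work here lies in producing it within the prescribed bounds $W_n$ and $\Lambda_n$.

\subsection{Proof of the main statement}

\par\noindent\textit{\underline{Proof of Theorem \ref{main}}.}
By Proposition \ref{known}, (b) implies (c), (d) and (e). We first derive (b) from (a). We then show that one model violates (c), (d) and (e) when (a) fails. Each lemma is stated at the point where it is used.
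\medskip

\noindent\textbf{Construction of the second drift function.} Let Conditions \ref{C1} and \ref{C4} hold, and put $V_m:=\{r\le m\}$. The rates are bounded on each $V_m$, so we only have to find $w'$.

Suppose $\sum1/\Lambda_n=\infty$. Let $f_n:=1+\sum_{k<n}1/\Lambda_k$ and $w'(x):=f_{r(x)}w(x)$. For $r(x)=n$,
\[
\int_Sw'(y)\tq(dy|x,a)\le\Big(f_n+\frac1{\Lambda_n}\Big)(\rho+q_x(a))w(x)\le(2\rho+K+q_x(a))w'(x).
\]
Since $f_n\to\infty$, Condition \ref{C2} holds.

Now suppose that the integral in (a) diverges. In this part we use only that $w$ is a positive $\rho$-drift function. After dividing it by $K$, we may therefore assume $w(x)\le W_{r(x)}$. Write $\Phi_r(s)$ for the function $x\mapsto\Phi_{r(x)}(s)$.

\begin{lemma}\label{L1}
For $s>0$, $\Phi_r(s)$ is an $s$-drift function. For $s\ge1$, $w^{1-1/s}\Phi_r(s)^{1/s}$ is a $(\rho+1)$-drift function.
\end{lemma}
\pf By Lemma \ref{LA}(a), $\Phi_n=\Phi_n(s)$ is nondecreasing in $n$. For $r(x)=n$, Condition \ref{C4} gives
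\[
\int_S\Phi_{r(y)}\,q(dy|x,a)\le q^+(x,a)(\Phi_{n+1}-\Phi_n)-q^-(x,a)(\Phi_n-\Phi_{n-1})\le\frac{q^+(x,a)}{\lambda_n}({\cal L}\Phi)_n\le s\Phi_n ,
\]
where the term with $q^-$ is absent if $n=0$. By H\"older's inequality, the geometric mean satisfies (\ref{drift}) with the factor $(\rho+q_x(a))^{1-1/s}(s+q_x(a))^{1/s}$. This is at most the corresponding arithmetic mean, $(1-1/s)\rho+1+q_x(a)$. \eop

Thus one drift constant serves for all $s\ge1$. We now use larger values of $s$ on higher levels. The logarithmic integral turns out to be the total gain from changing $s$.

\begin{lemma}\label{L2}
For each $m\ge1$ there are an integer $l_m$ and a $(\rho+1)$-drift function $G_m>0$ such that $G_m\le2^{-m}$ on $\{r\le m\}$ and $G_m=w$ on $\{r>l_m\}$.
\end{lemma}
\pf Let $H_n(s):=\log\Phi_n(s)-s\Phi_n'(s)/\Phi_n(s)$, and for $l\ge m$ let
\[
M_l(s):=\max_{m\le n\le l}\{H_n(s)-\log W_n\}\ge-\log W_m .
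\]
By Lemma \ref{LA}(a), for $n<m$ we have $H_n-\log W_n\le H_m\le M_l+\log W_m$. Lemma \ref{LA}(b) therefore yields
\[
\lim_{l\to\infty}M_l(s)\ge\log T(s/7)-\log W_m .
\]
The numbers $b:=\int_1^\infty M_l(s)s^{-2}ds$ are finite by Lemma \ref{LA}(c), and they tend to infinity with $l$ by monotone convergence. Fix $l=l_m$ so large that $e^{-b}\Phi_m(1)\le2^{-m}$.

Since $H_{n+1}-H_n$ is nondecreasing in $s$, the largest index attaining the maximum in $M_l(s)$ is nondecreasing in $s$. Hence there are
\[
1=s_0<s_1<\dots<s_p=\infty,\qquad m\le n_1<\dots<n_p\le l
\]
such that $M_l=H_{n_j}-\log W_{n_j}$ on $(s_{j-1},s_j)$. Put $n_{p+1}:=\infty$ and $b_j:=\int_1^{s_j}M_l(s)s^{-2}ds$, and define
\[
F_j:=e^{b_j}w^{1-1/s_j}\Phi_r(s_j)^{1/s_j}\quad(0\le j<p),\qquad F_p:=e^bw .
\]
These are $(\rho+1)$-drift functions by Lemma \ref{L1}. By Lemma \ref{LA}(c), for $0\le j\le p$,
\[
\log\frac{F_j(x)}{w(x)}=b_j+\int_{s_j}^\infty\frac{H_{r(x)}(s)-\log w(x)}{s^2}\,ds .
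\]
Consequently, if $1\le j\le p$ and $r(x)=n_j$, then
\begin{equation}\label{switch}
\log\frac{F_{j-1}(x)}{F_j(x)}=\int_{s_{j-1}}^{s_j}\frac{\log W_{n_j}-\log w(x)}{s^2}\,ds\ge0 .
\end{equation}

Define the measurable function
\[
G(x):=\min\{F_j(x):\ 0\le j\le p,\ r(x)\le n_{j+1}\}.
\]
Fix $(x,a)\in\mathbb K$. The minimum is attained at some $j$ with $r(x)<n_{j+1}$, because if $r(x)=n_{j+1}$, then (\ref{switch}) allows us to replace $j$ by $j+1$. For this $j$ we have $G\le F_j$ on $\{r\le r(x)+1\}$, and this set carries $\tq(dy|x,a)$. Thus
\[
\int_SG(y)\tq(dy|x,a)\le\int_SF_j(y)\tq(dy|x,a)\le(\rho+1+q_x(a))G(x).
\]
On $\{r\le m\}$ we have $G\le F_0=\Phi_r(1)\le\Phi_m(1)$, and on $\{r>l\}$ we have $G=e^bw$. Take $G_m:=e^{-b}G$. \eop

The sum $w':=\sum_{m\ge1}G_m$ is finite everywhere, and it is a $(\rho+1)$-drift function by monotone convergence. Moreover $w'\ge kw$ on $\{r>\max(l_1,\dots,l_k)\}$. This proves (b).
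\medskip

\noindent\textbf{Construction of a model without an optimal policy.} From now on suppose that the series and the integral in (a) both converge. Then $T$ is finite everywhere.

For a nonnegative sequence $\kappa$, let $\Phi^\kappa_n(z)$ be the solution of $({\cal L}f)_n=(\kappa_n+z)f_n$ with $f_0=1$. As shown in the appendix,
\begin{equation}\label{det}
\Phi_n^\kappa(z)=\frac{\det(J_n+\kappa+z)}{\lambda_0\cdots\lambda_{n-1}},
\end{equation}
where $J_n$ is a positive definite $n\times n$ matrix and sequences act as diagonal matrices. The number $\kappa_n$ will be the rate of a catastrophe at level $n$. We need these rates to be large enough to make the transformed process explode, and small enough to keep $\Phi_n^\kappa(0)$ below a multiple of $W_n$.

\begin{lemma}\label{L3}
There is a nonnegative sequence $\kappa$ such that
\begin{equation}\label{goal}
\sup_n\frac{\Phi_n^\kappa(0)}{W_n}<\infty,\qquad \sup_n\tr(J_n+\kappa)^{-1}<\infty .
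\end{equation}
\end{lemma}
\pf Consider the measure $\nu(ds):=s^{-2}T(s)^{-2}ds$ on $[1,\infty)$, whose mass is at most one. Put $\phi_n(s):=\Phi_n(\ii s)$ and
\[
h_n:=\Big(\int|\phi_n|^2d\nu\Big)^{1/2}.
\]
Then $0<h_n\le W_n$. Multiplying (\ref{rec}) by $\overline{\phi_n}$ gives
\begin{equation}\label{CD}
\lambda_n\phi_{n+1}\overline{\phi_n}+\mu_n\phi_{n-1}\overline{\phi_n}=(\lambda_n+\mu_n+\ii s)|\phi_n|^2 .
\end{equation}
Integrate the real part and apply the Cauchy--Schwarz inequality. This gives $\lambda_nh_{n+1}+\mu_nh_{n-1}\ge(\lambda_n+\mu_n)h_n$. So $\kappa_n:=({\cal L}h)_n/h_n$ is nonnegative, and $\Phi_n^\kappa(0)=h_n/h_0$. The first bound in (\ref{goal}) follows.

Let $\tau_n:=\tr(J_n+\kappa)^{-1}$ and $\tau_0:=0$. By (\ref{det}), $\tau_n$ is the logarithmic derivative of $\Phi_n^\kappa$ at $0$. Differentiating the recursion for $\Phi^\kappa$ shows that $y_n:=h_n\tau_n$ satisfies ${\cal L}y=\kappa y+h$. Hence $h_n({\cal L}y)_n-y_n({\cal L}h)_n=h_n^2$, which reads
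\[
\lambda_nD_n-\mu_nD_{n-1}=h_n^2,\qquad\mbox{where } D_n:=h_nh_{n+1}(\tau_{n+1}-\tau_n).
\]
The imaginary part of (\ref{CD}), which is the Christoffel--Darboux identity, shows that $\int s^{-1}\operatorname{Im}(\phi_{n+1}\overline{\phi_n})\,\nu(ds)$ satisfies the same recursion. As $\mu_0=0$, the solution is unique. Therefore
\begin{equation}\label{incr}
\tau_{n+1}-\tau_n=\frac1{h_nh_{n+1}}\int\frac{\operatorname{Im}(\phi_{n+1}\overline{\phi_n})(s)}{s}\,\nu(ds).
\end{equation}

Let $Z_n(u)$ be the number of eigenvalues of $J_n$ in $(0,u]$, and let $e_n:=Z_{n+1}-Z_n$. By (\ref{inter}), $e_n$ takes only the values $0$ and $1$. By Lemma \ref{LA}(d), and since $\sin\theta\le\theta$ for $\theta\ge0$,
\[
\frac{\operatorname{Im}(\phi_{n+1}\overline{\phi_n})(s)}{s}\le|\phi_n(s)\phi_{n+1}(s)|\int_0^\infty\frac{e_n(u)}{u^2+s^2}\,du .
\]
Insert this in (\ref{incr}) and use $(u^2+s^2)^{-1}\le2\int_{\max\{u,s\}}^\infty v^{-3}dv$. By Tonelli's theorem,
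\begin{equation}\label{incr2}
\tau_{n+1}-\tau_n\le2\int_1^\infty\frac{dv}{v^3}\int_0^ve_n(u)P_n(v)\,du,\qquad P_n(v):=\frac1{h_nh_{n+1}}\int_1^v|\phi_n\phi_{n+1}|\,d\nu .
\end{equation}

By the Cauchy--Schwarz inequality, $P_n(v)^2\le h_n^{-2}\int_1^v|\phi_n|^2d\nu\le1$. Since $|\phi_n|$ and $T$ are nondecreasing,
\[
\int_1^v|\phi_n|^2d\nu\le|\phi_n(v)|^2,\qquad h_n^2\ge|\phi_n(2v)|^2\,\nu([2v,3v])\ge\frac{|\phi_n(2v)|^2}{6v\,T(3v)^2}.
\]
By (\ref{prod}), $|\phi_n(2v)|^2/|\phi_n(v)|^2$ is the product of the numbers $(\vartheta^2+4v^2)/(\vartheta^2+v^2)$ over the eigenvalues $\vartheta$ of $J_n$. It is thus at least $2^{Z_n(v)}$. With $B(v):=\sqrt{6v}\,T(3v)$ we obtain
\[
P_n(v)\le\min\{1,B(v)2^{-Z_n(u)/2}\},\qquad 0<u\le v .
\]
For fixed $u$, the values $Z_n(u)$ at the indices $n$ with $e_n(u)=1$ are distinct nonnegative integers. Hence
\[
\sum_{n\ge0}e_n(u)P_n(v)\le\sum_{k\ge0}\min\{1,B(v)2^{-k/2}\}\le2\log_2B(v)+5 .
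\]
Summing (\ref{incr2}) over $n$ gives
\[
\sup_n\tau_n\le2\int_1^\infty\frac{2\log_2B(v)+5}{v^2}\,dv,
\]
which is finite because the integral in (a) converges. \eop

Next we cut the catastrophe rates down to the permitted size.

\begin{lemma}\label{L4}
If $\kappa$ satisfies (\ref{goal}), then so does $\widehat\kappa_n:=\min\{\kappa_n,\Lambda_n\}$.
\end{lemma}
\pf The first bound follows from (\ref{det}), as the determinant is monotone on positive definite matrices. For the second, fix $n$ and write $X[f]:=\langle f,Xf\rangle$ for a matrix $X$ and $f\in\mathbb R^n$. By (\ref{form}), $J_n[f]\le2\Lambda[f]$. Split $f=f'+f''$, where $f''_k:=f_k$ if $\kappa_k>\Lambda_k$, and $f_k'':=0$ otherwise. Then
\[
(J_n+\kappa)[f']+\Lambda[f'']=J_n[f']+\widehat\kappa[f]\le2J_n[f]+4\Lambda[f'']+\widehat\kappa[f]\le5(J_n+\widehat\kappa)[f].
\]
Applying the Cauchy--Schwarz inequality to $\langle y,f'\rangle+\langle y,f''\rangle$, we get for every $y\in\mathbb R^n$
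\[
\langle y,f\rangle^2\le5\big((J_n+\kappa)^{-1}[y]+\Lambda^{-1}[y]\big)\,(J_n+\widehat\kappa)[f].
\]
The choice $f=(J_n+\widehat\kappa)^{-1}y$ gives $(J_n+\widehat\kappa)^{-1}\le5(J_n+\kappa)^{-1}+5\Lambda^{-1}$. Take traces and use $\sum1/\Lambda_k<\infty$. \eop

Fix a sequence $\kappa$ that satisfies (\ref{goal}) and $0\le\kappa_n\le\Lambda_n$. Let $S=\{\Delta,0,1,\dots\}$ and $A=A(x)=\{0,1\}$, with the discrete topologies. The state $\Delta$ is absorbing. Under action $0$ there are no jumps. Under action $1$ the process jumps from $n$ to $n+1$, $n-1$ and $\Delta$ at the rates $\lambda_n$, $\mu_n$ and $\kappa_n$. Put
\[
r(n):=n,\quad w(n):=1+\Phi^\kappa_n(0),\quad g(n):=\Phi^\kappa_n(\alpha);\qquad r(\Delta):=0,\quad w(\Delta):=1,\quad g(\Delta):=0 .
\]
The recursion for $\Phi^\kappa$ gives, on $\mathbb K$,
\begin{equation}\label{harm}
\int_Sw(y)q(dy|x,a)=0,\qquad \alpha g(x)-\int_Sg(y)q(dy|x,a)=\alpha g(x)I\{a=0\}.
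\end{equation}
By (\ref{det}),
\[
\frac{g(n)}{\Phi_n^\kappa(0)}=\det\big(1+\alpha(J_n+\kappa)^{-1}\big)\le\exp\big(\alpha\tr(J_n+\kappa)^{-1}\big),
\]
so $g/w$ is bounded. Define
\[
c_0(n,0):=-\frac n{n+1}\,\alpha g(n),
\]
and let $c_0$ vanish at all other pairs. For $j\ge1$ let $c_j\equiv0$ and $d_j=0$. Then $c_0/w$ is bounded, and Conditions \ref{C1}, \ref{C3} and \ref{C4} hold, with any $\rho\in(0,\alpha)$.

\begin{lemma}\label{L5}
In this model $\inf_\pi U_0(0,\pi)=-1$, while $U_0(0,\pi)>-1$ for every policy $\pi$.
\end{lemma}
\pf Fix $\pi$ and condition on the history up to a finite jump time $t_k$. Let $\tq_t(dy)$ be the jump rate at time $t_k+t$, averaged over the actions by $\pi$, given that no further jump has occurred. Put $p(t):=\exp(-\alpha t-\int_0^t\tq_u(S)du)$. Then
\[
g(x_k)=\int_0^\infty p(t)(\alpha+\tq_t(S))g(x_k)\,dt,
\]
and the conditional expectation of $e^{-\alpha(t_{k+1}-t_k)}g(x_{k+1})$ is $\int_0^\infty p(t)\int_Sg\,d\tq_t\,dt$. Here terms with an infinite jump time are read as zero. All these quantities are bounded for fixed $k$, since $r(x_k)\le k$. Subtract them, multiply by $e^{-\alpha t_k}$, take expectations and sum over the jumps. By (\ref{harm}) and $g(0)=1$,
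\begin{equation}\label{dynkin}
E_0^\pi\left[\int_0^{t_k}\alpha e^{-\alpha t}g(\xi_t)\pi(\{0\}|\omega,t)\,dt\right]=1-E_0^\pi\big[e^{-\alpha t_k}g(x_k)\big].
\end{equation}
Let
\[
\eta_n:=E_0^\pi\left[\int_0^{t_\infty}\alpha e^{-\alpha t}g(n)I\{\xi_t=n\}\pi(\{0\}|\omega,t)\,dt\right].
\]
By (\ref{dynkin}), $\sum_n\eta_n\le1$. Hence $U_0(0,\pi)=-\sum_n\frac n{n+1}\eta_n>-1$.

Now take the policy that uses action $0$ at the state $n$ and action $1$ elsewhere. The process stays in the finite set $\{\Delta,0,\dots,n\}$, so the last expectation in (\ref{dynkin}) tends to zero. Thus $\eta_n=1$, and the cost is $-n/(n+1)$. \eop

Every policy is feasible and has a finite value, so Lemma \ref{L5} refutes (d) and (e). It also proves the last assertion of the theorem.

Finally, let $Q^w$ be the generator of the $w$-transformed chain under the constant action $1$. Let $f:=g/w$, with $f=0$ at the added state. By (\ref{harm}), $Q^wf=(\alpha-\rho)f$, and $f$ is bounded, nonnegative and nonzero. Reuter's criterion \cite[Section 2.2]{An} says that a conservative stable chain on a denumerable space explodes if it has such an eigenfunction with a positive eigenvalue. So (c) fails as well, and the theorem is proved. \eop

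\par\noindent\textit{\underline{Proof of Corollary \ref{cor1}}.}
The models in question are exactly those that satisfy Condition \ref{C4} with $\mu_n\equiv0$, some constant sequence $\lambda_n\equiv\lambda$ and some sequence $\Lambda_n$. Enlarging $\Lambda_n$, we may assume $\sum1/\Lambda_n<\infty$. Here $\Phi_n(z)=(1+z/\lambda)^n$, so
\[
(s/\lambda)^n\le|\Phi_n(\ii s)|\le(2s/\lambda)^n,\qquad s\ge\lambda .
\]
Whatever the value of $\lambda$, statement (a) therefore means that $\int_1^\infty s^{-2}\log\sup_n(s^n/W_n)\,ds=\infty$. By the Denjoy--Carleman theorem, this condition, the condition (\ref{DC}) and the quasi-analyticity of $C\{W_n\}$ are equivalent; see \cite[Theorem 1.3.8]{Ho} and \cite[Chapter IV]{Ko}. \eop

\par\noindent\textit{\underline{Proof of Corollary \ref{cor2}}.}
The series in (a) converges, so only the integral matters.

Let $\beta>1$ and $s\ge1$. The numbers $a_n:=\log(\Phi_{n+1}(s)/\Phi_n(s))$ satisfy $a_0=\log(1+s)$ and $e^{a_n}+e^{-a_{n-1}}=2+sn^{-\gamma}$ for $n\ge1$. Put $p_n:=4\sqrt s\,(n+1)^{-\gamma/2}$. For $n\ge1$ we have $p_{n-1}-p_n\le p_n/n\le p_n^2/2$, and so
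\[
e^{p_n}+e^{-p_{n-1}}\ge2\cosh p_n-p_n^2/2\ge2+p_n^2/2\ge2+sn^{-\gamma}.
\]
Since $a_0\le p_0$, induction gives $a_n\le p_n$. Thus $\log|\Phi_n(\ii s)|\le\log\Phi_n(s)\le4\sqrt s\,R_n$. Treating the cases $R_n\le s^{1/4}$ and $R_n>s^{1/4}$ separately, we get for $s>1$
\[
\log T(s)\le4s^{3/4}+\frac{4s}{(\frac14\log s)^\beta}.
\]
As $T$ is nondecreasing, the integral converges.

Let $\beta\le1$. We first bound $Z_n(s)$ from below when $n=2^l$ and $49\le s\le n$. Substituting $f_k=\psi_k/\sqrt{\lambda_k}$ in (\ref{form}), the Rayleigh quotient of $J_n$ becomes
\[
\sum_k(\psi_{k+1}-\psi_k)^2\Big/\sum_k\psi_k^2/\lambda_k .
\]
For $l/\gamma\le j<l$ let $m_j:=\lfloor\sqrt s\,2^{j(1-\gamma/2)}/7\rfloor$, so that $1\le m_j<2^j$. Consider the vectors $\psi_k=\sin(\pi m(k-2^j)/2^j)$ on $2^j<k<2^{j+1}$, extended by zero, for $1\le m\le m_j$. On their span the quotient is at most $2^{(j+1)\gamma}(\pi m_j/2^j)^2\le s$. The spans for different $j$ are orthogonal for both quadratic forms. By the min--max principle, $Z_n(s)\ge\sum_jm_j$. This sum is at least a constant multiple of $\sqrt s\,R_n$ once $l$ is large. By (\ref{prod}) there is thus a $c>0$ such that, for all large $s$ and all $n=2^l\ge s$,
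\[
\log|\Phi_n(\ii s)|\ge\tfrac12Z_n(s)\log2\ge c\sqrt s\,R_n .
\]
Put $\varepsilon:=c/8$. As $R_{2n}\le2R_n$ and $R_n\to\infty$, for large $s$ there is an $n=2^l$ with
\[
\varepsilon\sqrt s/\log s\le R_n\le2\varepsilon\sqrt s/\log s .
\]
Since $\gamma>1$, this $n$ exceeds $s$ for large $s$. Also $\log W_n\le4\varepsilon^2s/\log s$. Hence $\log T(s)\ge4\varepsilon^2s/\log s$ for large $s$, and the integral diverges. \eop

\section{Conclusion}\label{sec4}

For models whose level rises by at most one per jump and is compared with a birth-and-death process, we have found the exact growth of the lower bounding function up to which a second drift function always exists. Up to this threshold the existence theorem of \cite{GPZ} needs only one drift inequality. Beyond it, the conclusion of that theorem fails for some two-action model. The criterion is exact for the class, and an individual model beyond the threshold may still have optimal policies. Upward jumps of length at most $b$ fit the framework after $r$ is replaced by $\lfloor r/b\rfloor$. Unbounded upward jumps are not covered.

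\appendix
\section{Appendix}

The matrix description of the birth-and-death polynomials is classical \cite{KM}. Let $J_n$ be the symmetric tridiagonal matrix indexed by $0,\dots,n-1$, with diagonal entries $\lambda_k+\mu_k$ and off-diagonal entries $-\sqrt{\lambda_k\mu_{k+1}}$. With $f_n:=0$,
\begin{equation}\label{form}
\langle f,J_nf\rangle=\sum_{k=0}^{n-1}\big(\sqrt{\lambda_k}f_k-\sqrt{\mu_{k+1}}f_{k+1}\big)^2 ,
\end{equation}
so $J_n$ is positive definite. Expanding along the last row shows that $X_n:=\det(J_n+\kappa+z)$, with $X_0:=1$, satisfies
\[
X_{n+1}=(\lambda_n+\mu_n+\kappa_n+z)X_n-\lambda_{n-1}\mu_nX_{n-1}.
\]
This proves (\ref{det}). Let $\vartheta_{n,1},\dots,\vartheta_{n,n}>0$ be the eigenvalues of $J_n$, with multiplicities. Since $\Phi_n(0)=1$,
\begin{equation}\label{prod}
\Phi_n(z)=\prod_{k=1}^n\Big(1+\frac z{\vartheta_{n,k}}\Big).
\end{equation}
The matrix $J_n$ is a principal submatrix of $J_{n+1}$. By Cauchy's interlacing theorem, the counting functions $Z_n(u)=\#\{k:\vartheta_{n,k}\le u\}$ satisfy
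\begin{equation}\label{inter}
e_n(u)=Z_{n+1}(u)-Z_n(u)\in\{0,1\}.
\end{equation}

\begin{lemma}\label{LA}
Let $H_n(s)=\log\Phi_n(s)-s\Phi_n'(s)/\Phi_n(s)$. The following hold for $s>0$ and $n\ge0$.
\begin{itemize}
\item[(a)] $\Phi_{n+1}(s)\ge\Phi_n(s)\ge1$ and $H_{n+1}(s)\ge H_n(s)\ge0$. The difference $H_{n+1}(s)-H_n(s)$ is nondecreasing in $s$.
\item[(b)] $\log|\Phi_n(\ii s)|\le H_n(7s)$.
\item[(c)] $s^{-1}\log\Phi_n(s)=\int_s^\infty H_n(v)v^{-2}dv$.
\item[(d)] The number $s\int_0^\infty e_n(u)(u^2+s^2)^{-1}du$ is an argument of $\Phi_{n+1}(\ii s)\overline{\Phi_n(\ii s)}$.
\end{itemize}
\end{lemma}
\pf Put $\chi(y):=\log(1+y)-y/(1+y)=\int_0^yt(1+t)^{-2}dt$. By (\ref{prod}), $H_n(s)=\sum_k\chi(s/\vartheta_{n,k})$, and
\[
\log\Phi_n(s)=\int_0^\infty\frac{Z_n(u)}u\,\frac s{u+s}\,du,\qquad H_n(s)=\int_0^\infty\frac{Z_n(u)}u\Big(\frac s{u+s}\Big)^2du .
\]
Together with (\ref{inter}), this gives (a).

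For (b) it suffices to check that $\frac12\log(1+y^2)\le\chi(7y)$. If $y\le1/2$, then $\chi(7y)\ge\frac12(7y)^2/(1+7y)^2\ge y^2/2$. If $y\ge1/2$, then $\chi(7y)\ge\log(7y/e)\ge\log(\sqrt5\,y)\ge\frac12\log(1+y^2)$.

For (c), the function $s^{-1}\log\Phi_n(s)$ has derivative $-H_n(s)/s^2$ and vanishes at infinity.

Part (d) follows from (\ref{prod}) and the identity $\arctan(s/\vartheta)=\int_\vartheta^\infty s(u^2+s^2)^{-1}du$. \eop

\begin{thebibliography}{99}

\bibitem{An} Anderson, W. (1991). {\em Continuous-Time Markov Chains}. Springer, New York.

\bibitem{BKX} Bayraktar, E., Kardaras, C. and Xing, H. (2012). Strict local martingale deflators and valuing American call-type options. {\em Finance Stoch.} {\bf 16}, 275--291.

\bibitem{BS} Blok, H. and Spieksma, F. (2015). Countable state Markov decision processes with unbounded jump rates and discounted cost: optimality equation and approximations. {\em Adv. Appl. Probab.} {\bf 47}, 1088--1107.

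\bibitem{Chen} Chen, M. (2015). Practical criterion for uniqueness of $Q$-processes. {\em Chinese J. Appl. Probab. Statist.} {\bf 31}, 213--224.

\bibitem{CH} Cox, A. and Hobson, D. (2005). Local martingales, bubbles and option prices. {\em Finance Stoch.} {\bf 9}, 477--492.

\bibitem{GPZ} Guo, X., Piunovskiy, A. and Zhang, Y. (2017). Note on discounted continuous-time Markov decision processes with a lower bounding function. {\em J. Appl. Probab.} {\bf 54}, 1071--1088. Statements are numbered as in arXiv:1612.00744 (December 2016).

\bibitem{GHL} Guo, X.P. and Hern\'andez-Lerma, O. (2009). {\em Continuous-Time Markov Decision Processes: Theory and Applications}. Springer, Heidelberg.

\bibitem{Hi} Hille, E. (1954). The abstract Cauchy problem and Cauchy's problem for parabolic differential equations. {\em J. Analyse Math.} {\bf 3}, 81--196.

\bibitem{Ho} H\"ormander, L. (1990). {\em The Analysis of Linear Partial Differential Operators I}, 2nd edn. Springer, Berlin.

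\bibitem{HKS} Huang, X., Keller, M. and Schmidt, M. (2020). On the uniqueness class, stochastic completeness and volume growth for graphs. {\em Trans. Amer. Math. Soc.} {\bf 373}, 8861--8884.

\bibitem{KM} Karlin, S. and McGregor, J. (1957). The differential equations of birth-and-death processes, and the Stieltjes moment problem. {\em Trans. Amer. Math. Soc.} {\bf 85}, 489--546.

\bibitem{Ko} Koosis, P. (1988). {\em The Logarithmic Integral I}. Cambridge University Press, Cambridge.

\bibitem{MP} Menshikov, M. and Petritis, D. (2014). Explosion, implosion, and moments of passage times for continuous-time Markov chains: a semimartingale approach. {\em Stochastic Process. Appl.} {\bf 124}, 2388--2414.

\bibitem{PZ11} Piunovskiy, A. and Zhang, Y. (2011). Discounted continuous-time Markov decision processes with unbounded rates: the convex analytic approach. {\em SIAM J. Control Optim.} {\bf 49}, 2032--2061.

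\bibitem{PZbook} Piunovskiy, A. and Zhang, Y. (2020). {\em Continuous-Time Markov Decision Processes: Borel Space Models and General Control Strategies}. Springer, Cham.

\bibitem{Sp15} Spieksma, F. (2015). Countable state Markov processes: non-explosiveness and moment function. {\em Probab. Engrg. Inform. Sci.} {\bf 29}, 623--637.

\bibitem{Sp16} Spieksma, F. (2016). Kolmogorov forward equation and explosiveness in countable state Markov processes. {\em Ann. Oper. Res.} {\bf 241}, 3--22.

\bibitem{Ta} T\"acklind, S. (1936). Sur les classes quasianalytiques des solutions des \'equations aux d\'eriv\'ees partielles du type parabolique. {\em Nova Acta Soc. Sci. Upsal.} (4) {\bf 10}, no.~3.

\bibitem{Zh} Zhang, Y. (2018). On the nonexplosion and explosion for nonhomogeneous Markov pure jump processes. {\em J. Theoret. Probab.} {\bf 31}, 1322--1355.

\end{thebibliography}
\end{document}
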